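# ADMISSIBILITY AT EVERY HORIZON AND ASYMPTOTIC EFFICIENCY IN THE BERNOULLI BANDIT

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Trials are performed one at a time, each on one of $K\ge 2$ experiments $E_1,\dots,E_K$. A trial on $E_i$ yields, independently of the past, an outcome with unknown distribution $\nu_i$ and mean $\theta_i$. The outcomes lie in a given Borel set $\mathscr X$ with $\{0,1\}\subset\mathscr X\subset[0,1]$, and $\nu=(\nu_1,\dots,\nu_K)$ ranges over all $K$-tuples of distributions on $\mathscr X$. Our main concern is the Bernoulli case $\mathscr X=\{0,1\}$.

A strategy $\Delta$ prescribes after each finite history, possibly with randomization, which experiment is used next. Let $\theta^*=\max_i\theta_i$, and let $n_j(N)$ be the number of trials on $E_j$ among the first $N$. The risk at horizon $N$ is

$$R_N(\nu,\Delta)=\sum_j(\theta^*-\theta_j)\,E\,n_j(N).\tag{1.1}$$

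We call $\Delta$ *admissible at horizon* $N$ if no strategy, even one designed for this $N$, has risk at most $R_N(\nu,\Delta)$ for all $\nu$ and smaller risk for some $\nu$.

If $E_i$ has been used $n_i$ times, we write $s_i$ for the sum of its outcomes and put $f_i=n_i-s_i$. In the Bernoulli case these are the numbers of successes and failures. The vector $x=(s_1,f_1,\dots,s_K,f_K)$ is the *state*. For nonrandomized $\Delta$, we say that $\Delta'$ *agrees with* $\Delta$ *through trial* $t$ if it makes the same choice with probability one after every history of fewer than $t$ trials that can arise under $\Delta$. Uniqueness of strategies is understood up to such agreement.

Earlier work follows two lines. The first seeks exact optimality at a fixed horizon. Fabius and van Zwet [8] characterized the Bayes strategies for two Bernoulli experiments and derived necessary conditions for admissibility. They also proved that an admissible minimax strategy exists, and found it for $N\le4$. Such strategies are defined by backward induction and in general change with $N$. The classical exception is the rule of Feldman [9], extended by Kelley [14] and Rodman [16], which is Bayes at all horizons. It is built for known success probabilities in unknown order, and at other parameter values its risk can grow linearly.

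The second line is asymptotic. Put

$$I(y,p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p},\qquad \Gamma(\theta)=\sum_{j:\ \theta_j<\theta^*}\frac{\theta^*-\theta_j}{I(\theta_j,\theta^*)}.\tag{1.2}$$

Lai and Robbins [15] showed that in the Bernoulli case, with $\theta\in(0,1)^K$, a strategy whose risk is always $o(N^a)$ for every $a>0$ satisfies $\liminf R_N/\log N\ge\Gamma(\theta)$. Strategies attaining this bound are called asymptotically efficient. Some do not require knowledge of $N$ [10], and some of these also have maximum risk of the optimal order [11]. These results say nothing about admissibility. In fact the rules of [10] and [11] open with one trial on each experiment regardless of the outcomes. For two Bernoulli experiments, Corollary 2 of [8] therefore makes them inadmissible at every horizon $N\ge2$.

One might expect the two kinds of optimality to be incompatible. A strategy that learns without knowing $N$ must return to an apparently inferior experiment at arbitrarily late trials. When $N$ is known, it would seem better to make those trials earlier or not at all, as in the one-armed problem [6]. We know of no earlier example of a single strategy that is admissible at every horizon and has risk $o(N)$ for all $\theta$.

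We show that there is no conflict. For every $K$ we give an explicit nonrandomized strategy $\Delta^*$, not depending on $N$, with the following properties.

(A) $\Delta^*$ is admissible at every horizon. If $\mathscr X$ is finite, then for every $N$ there is one prior against which $\Delta^*$ is the unique Bayes strategy at each of the horizons $1,\dots,N$.

(B) If the best experiment is unique, then $\limsup R_N(\nu,\Delta^*)/\log N\le\Gamma(\theta)$. In particular, $\Delta^*$ is asymptotically efficient for the Bernoulli two-armed bandit.

(C) For fixed $K$, the maximum risk of $\Delta^*$ is at most $N^{1/2+o(1)}$.

In Section 2 we prove (A) for a large class of strategies, which also contains playing the winner and playing the leader. In Section 3 we construct $\Delta^*$ within this class and prove (B). In Section 4 we prove (C). There we also give, for known $N$, an admissible strategy in closed form with risk at most $(KN/2)^{1/2}+3K/2$.

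Admissibility always refers to the full parameter set. Our priors put their mass near vertices of the unit cube, and we make no claim for parameter sets bounded away from the boundary. Nor do we claim that $\Delta^*$ approaches its asymptotic behavior quickly.

**2. Concave strategies.** For a state $x$, let $x^i\in[0,\infty)^K$ have $i$th coordinate $f_i$ and $j$th coordinate $s_j$ for $j\ne i$. This vector lists the evidence against $E_i$, namely its own failures and the successes of its rivals.

For $r=1,2,\dots$ and $i=1,\dots,K$, let $\varphi_{r,i}:[0,\infty)^K\to[-\infty,\infty)$ be concave and nondecreasing in each coordinate, and let $c_r\in(-\infty,\infty]$. The *phase* of a state $x$ is the least $r$ for which

$$\min_i\varphi_{r,i}(x^i)<c_r.\tag{2.1}$$

We assume that every state has a phase. The corresponding *concave strategy* chooses, in a state $x$ of phase $r$, the $E_i$ that minimizes $\varphi_{r,i}(x^i)$. Here and below, ties are decided in favor of the smallest $i$. No relation is required between the functions of different phases. As trials proceed the phase never decreases, but phases may be skipped.

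If $x$ has phase $r$ and $E_i$ is chosen there, we call the triple $(r,\varphi_{r,i}(x^i),i)$ the *rank* of $x$. Ranks are ordered lexicographically.

LEMMA 1. *Let a concave strategy choose $E_i$ in state $x$, and let $V$ be a finite set of states of higher rank than $x$. Then there is a $w\in(0,\infty)^K$ such that $w\cdot y^i>w\cdot x^i$ for all $y\in V$.*

PROOF. We may assume $V$ nonempty. Let $r$ be the phase of $x$ and put $\varphi=\varphi_{r,i}$. We first show that $\varphi(y^i)>\varphi(x^i)$ for $y\in V$. If $y$ has a later phase, then $\varphi(y^i)\ge c_r>\varphi(x^i)$. If $y$ has phase $r$ and $E_j$ is chosen there, then

$$\varphi(y^i)\ge\varphi_{r,j}(y^j)\ge\varphi(x^i).$$

Equality throughout would give $j\le i$ by the rule for ties, and $y$ would not have higher rank.

Let $H$ be the convex hull of $\{y^i:y\in V\}$. By concavity and monotonicity, $\varphi>\varphi(x^i)$ on the closed convex set $H+[0,\infty)^K$. Hence some $w$ satisfies $w\cdot z>w\cdot x^i$ for all $z$ in this set. Its coordinates are necessarily nonnegative. Increasing them slightly preserves the finitely many strict inequalities required.

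The next proof moves the parameter to the boundary in the direction given by a separating hyperplane, as Birnbaum [5] and Stein [18] did for tests. Building a prior in successive layers is related to the stepwise Bayes method of Hsuan [13] and Brown [7].

THEOREM 1. *Let $\mathscr X$ be finite and let $\Delta$ be a concave strategy. For every $N$ there is a finitely supported prior $\mu$ against which $\Delta$ is the unique Bayes strategy at each horizon $t\le N$. At each point of the support of $\mu$, all outcomes of all experiments have positive probability.*

PROOF. Say that $\nu$ is of *type* $i$ if all outcomes have positive probability and $\theta_i-\theta_j>\frac12$ for all $j\ne i$. For a history $h$, let $\ell_h(\nu)$ be the product of the probabilities of its outcomes, and let $E_{i(h)}$ be the experiment that $\Delta$ prescribes in its state. Put $\delta=1/(4N)$. We construct a finitely supported measure $\mu$, each of whose atoms has a type, such that

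$$\int_{\text{type}\,\ne\, i(h)}\ell_h\,d\mu<\delta\int_{\text{type}\,=\,i(h)}\ell_h\,d\mu\tag{2.2}$$

for each of the finitely many histories $h$ of fewer than $N$ trials.

List these histories so that the ranks of their states are nonincreasing, and start from the zero measure. Suppose (2.2) holds for all histories listed before $h$. Let $x$ be the state of $h$ and put $i=i(h)$. Apply Lemma 1 to the states of those earlier listed histories that have strictly higher rank. With the resulting $w$, define $\nu^\varepsilon$ by

$$\nu_i^\varepsilon\{z\}\propto\varepsilon^{w_i(1-z)},\qquad \nu_j^\varepsilon\{z\}\propto\varepsilon^{w_jz}\quad(j\ne i),\qquad z\in\mathscr X.$$

As $\varepsilon\to0$ the normalizing constants tend to 1, $\theta_i\to1$, and $\theta_j\to0$ for $j\neq i$. Thus $\nu^\varepsilon$ is of type $i$ for small $\varepsilon$, and for any history $h'$ with state $y$,

$$\ell_{h'}(\nu^\varepsilon)=(1+o(1))\,\varepsilon^{w\cdot y^i}.\tag{2.3}$$

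Add to the measure an atom of mass $M\varepsilon^{-w\cdot x^i}$ at $\nu^\varepsilon$. For $h$, this leaves the left side of (2.2) unchanged and adds $\delta M+o(1)$ to the right side. For an earlier history of higher rank, both sides change by $o(1)$, by (2.3) and the choice of $w$. An earlier history of equal rank has the same $i$, so only its right side increases. Taking first $M$ large and then $\varepsilon$ small, we obtain (2.2) for $h$ and retain it for the earlier histories. This completes the construction, and we normalize $\mu$.

By (2.2), the posterior probability of type $i(h)$ given $h$ exceeds $1-\delta$. The posterior expectation of $\theta^*-\theta_j$ is therefore less than $\delta$ for $j=i(h)$, and greater than $(1-\delta)/2>\frac14$ for every other $j$.

Now let $t\le N$ and let $\Delta'$ be any strategy. The two strategies incur the same losses until the first trial at which $\Delta'$ departs from $\Delta$. Given the history at that moment, the expected loss of $\Delta$ from then through trial $t$ is less than $N\delta=\frac14$. That of $\Delta'$ exceeds $\frac14$ on this one trial. So $\Delta$ is Bayes. If $\Delta'$ does not agree with $\Delta$ through trial $t$, a departure has positive probability, and $\Delta'$ is strictly worse.

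COROLLARY 1. *For arbitrary $\mathscr X$, a concave strategy $\Delta$ is admissible at every horizon. More generally, let $\pi_1,\dots,\pi_N\ge0$, and let $\Delta_1,\dots,\Delta_N$ be strategies such that*

$$\sum_t\pi_tR_t(\nu,\Delta_t)\le\sum_t\pi_tR_t(\nu,\Delta)\quad\text{for all }\nu.\tag{2.4}$$

*Then $\Delta_t$ agrees with $\Delta$ through trial $t$ whenever $\pi_t>0$.*

PROOF. A disagreement occurs after some particular history. Apply Theorem 1 to the finite set consisting of 0, 1 and the outcomes in that history. Integrating (2.4) with respect to $\mu$ gives a contradiction.

Thus, if the horizon is drawn at random from a bounded range, a concave strategy cannot be uniformly improved even by a competitor who is told the horizon in advance.

COROLLARY 2. *Let $H_i:[0,\infty)\to\mathbb R$ and $G_i:[0,\infty)\to[-\infty,\infty)$ be concave and nondecreasing. The strategy that maximizes $H_i(s_i)-G_i(f_i)$ is admissible at every horizon.*

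PROOF. Take $c_1=\infty$ and $\varphi_{1,i}(x^i)=G_i(f_i)+\sum_{j\ne i}H_j(s_j)$.

Linear $H_i$ and $G_i$ give Feldman's rule. The choice $H_i=0$, $G_i(f)=f$ gives the cyclic play-the-winner rule. Logarithms give the play-the-leader rules, which maximize $(s_i+a_i)/(n_i+a_i+b_i)$ for constants $a_i>0$ and $b_i\ge0$.

We conclude this section by noting that, for a strategy that learns, the prior in Theorem 1 has to depend on $N$. This is the familiar phenomenon of incomplete learning (cf. [17], [4]). Consider the Bernoulli case and suppose that $R_N=o(N)$ throughout the open cube. Then every experiment is used infinitely often almost surely. For if $E_i$ were used exactly $n$ times with positive probability, this would remain true after raising $\theta_i$ above the other means, and the risk would be linear there. Hence, under any prior on the open cube, the posterior means converge almost surely to $\theta$. A strategy that is Bayes against this prior at all horizons always chooses a largest posterior mean, so it uses inferior experiments only finitely often. This is possible only if the prior is concentrated on $\theta_1=\dots=\theta_K$.

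**3. Asymptotic efficiency.** The efficient rule of [10], which goes back to [15], maximizes the largest $p$ with $n_iI(s_i/n_i,p)\le L$, where $L$ is about the logarithm of the number of trials. Two features keep it from being covered by Section 2. Its index does not separate into a function of $s_i$ and a function of $f_i$, and the number of trials is not a function of $x^i$.

We shall instead use separate confidence bounds for successes and for failures, and divide the amount $L$ between them. For given data, the right division reproduces the index above. We therefore let the division vary from phase to phase, and let (2.1) serve as the clock.

Let $d(x,y)=x\log(x/y)-x+y$. For $a,b\ge1$, let $u_a(s)$ be the root $y>s$ of $d(s,y)=a$. Let $v_b(f)$ be the root $y<f$ of $d(f,y)=b$, with $v_b(0)=0$.

LEMMA 2. *The functions $\log u_a$ and $\log v_b$ are concave and increasing on $[0,\infty)$, and*

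$$1+s\le u_a(s)\le2a(1+s),\qquad v_b(f)\le f,\qquad v_b(f)\ge e^{-3}(1+f)\ \text{ if } f\ge b.\tag{3.1}$$

PROOF. For $x>0$ and either root $y=y(x)$, implicit differentiation gives

$$(\log y)'=\frac{\log y-\log x}{y-x}=\int_0^1\frac{d\tau}{\tau x+(1-\tau)y}.$$

This is positive, so $y$ increases, and hence the integral decreases. Both roots are continuous at $x=0$. For $y>s$ we have $y/2-s\le d(s,y)\le y-s$, so that $s+a\le u_a(s)\le2(s+a)$. Finally $d(f,y)\ge f\log(f/y)-f$ gives $v_b(f)\ge fe^{-1-b/f}$. These bounds imply (3.1).

Our index is

$$U_{a,b}(s,f)=\frac{u_a(s)}{u_a(s)+v_b(f)},$$

which is nondecreasing in $s$ and nonincreasing in $f$. For $0<p<1$ and $n=s+f$, put $k(s,f;p)=nI(s/n,p)$ if $s<np$, and $k(s,f;p)=0$ otherwise. From the representation $k(s,f;p)=\sup_{\eta\ge0}\{-\eta s-n\log(1-p+pe^{-\eta})\}$ we see that, for $g\ge0$,

$$k(s,f+g;p)\le k(s,f;p)+g\log\frac1{1-p}.\tag{3.2}$$

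LEMMA 3. (i) *If $U_{a,b}(s,f)\ge p$, then $k(s,f;p)\le a+b$.*

(ii) *Given $s$, $f$ and $p$, there are $A,B\ge0$ with $A+B=k(s,f;p)$ such that $U_{a,b}(s,f)\ge p$ whenever $a\ge A$ and $b\ge B$.*

PROOF. If $s\ge np$, then $k=0$ and $U_{a,b}\ge p$, and both statements hold. Suppose $s<np$. For $c>0$ and $0<z<1$,

$$d(s,cz)+d(f,c(1-z))=nI(s/n,z)+d(n,c).$$

Taking $c=u_a(s)+v_b(f)$ and $z=U_{a,b}(s,f)$, we get $nI(s/n,z)\le a+b$. This proves (i), since $I(s/n,\cdot)$ increases to the right of $s/n$. Taking $c=n$ and $z=p$, we see that $A=d(s,np)$ and $B=d(f,n(1-p))$ have sum $k$. If $a\ge A$ and $b\ge B$, then $u_a(s)\ge np$ and $v_b(f)\le n(1-p)$, which proves (ii).

We now define $\Delta^*$. For $q=1,2,\dots$, the phases $2q-1$ and $2q$ form *stage* $q$, whose *level* is $L_q=\exp(q^{1/2})$. Writing $\{\cdot\}$ for the fractional part, put

$$\lambda_{2q-1}=\tfrac12,\quad c_{2q-1}=L_q,\qquad\quad \lambda_{2q}=\{q\sqrt2\},\quad c_{2q}=L_q+q.\tag{3.3}$$

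For a phase $r$ of stage $q$, put $a_r=1+\lambda_rL_q$ and $b_r=1+(1-\lambda_r)L_q$. Then $\Delta^*$ is the concave strategy given by

$$\varphi_{r,i}(x^i)=\log v_{b_r}(f_i)+\sum_{j\ne i}\log u_{a_r}(s_j).\tag{3.4}$$

In other words, in phase $r$ it chooses the experiment with the largest index $U_i=U_{a_r,b_r}(s_i,f_i)$.

To follow the passage of the phases we use

$$\Psi_i(x)=\log(1+f_i)+\sum_{j\ne i}\log(1+s_j),\qquad e_q=K\log(2L_q+2)=O(q^{1/2}).$$

By (3.1), $\varphi_{r,i}(x^i)\le\Psi_i(x)+e_q$. Since $c_r-e_q\to\infty$, every state has a phase, and Theorem 1 and Corollary 1 yield (A).

LEMMA 4. *Let $r$ be a phase of stage $q$.*

(i) *If the phase of $x$ exceeds $r$, then $\Psi_i(x)\ge c_r-e_q$ for all $i$.*

(ii) *If $E_j$ is chosen in a state $x$ of phase $r$, then $1+f_j\le\exp(c_r+3)$. If moreover $f_j\ge L_q+1$, then $\Psi_j(x)\le c_r+3$.*

(iii) *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $K$, such that $L_q\le(1+\varepsilon)\Psi_i(x)+C_\varepsilon$ for all $i$ and all states $x$ of stage $q$.*

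PROOF. Part (i) follows from $\varphi_{r,i}(x^i)\ge c_r$. If $f_j\ge L_q+1\ge b_r$, then (3.1) gives $\Psi_j(x)-3\le\varphi_{r,j}(x^j)<c_r$. This proves (ii), whose first assertion is trivial for smaller $f_j$. For (iii), apply (i) to phase $2q-3$, and note that $(L_{q-1}-e_{q-1})/L_q\to1$ and $\Psi_i\geq 0$.

Before each of the first $N$ trials we have $\Psi_i\le K\log N$. Hence for $N\ge2$ the level $L(N)$ at the $N$th trial satisfies

$$L(N)\le\Lambda=C_0\log N,\tag{3.5}$$

where $C_0$ depends only on $K$.

From now on we imagine the outcomes of each experiment drawn in advance. We write $S_i(n)$ for the sum of the first $n$ outcomes of $E_i$, and $F_i(n)=n-S_i(n)$. We use Hoeffding's inequality [12]: $P(S_i(n)\le ny)\le\exp(-nI(y,\theta_i))$ for $y<\theta_i$, and similarly for the upper tail. Recall also that $I(y,p)\ge2(y-p)^2$.

THEOREM 2. *If exactly $m$ experiments have mean $\theta^*$, then*

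$$\limsup_{N\to\infty}\frac{R_N(\nu,\Delta^*)}{\log N}\le m\,\Gamma(\theta).$$

*In particular, $\Delta^*$ attains the Lai–Robbins bound for Bernoulli experiments whenever the best one is unique.*

PROOF. We may assume that some experiment is inferior. Fix a best experiment $E_o$, and fix $p$ and $\varepsilon>0$ such that $\theta_j+\varepsilon<p<\theta^*$ for all inferior $E_j$. Put $\kappa_j=I(\theta_j+\varepsilon,p)$ and $\gamma=-\log(1-p)$. Constants in this proof may depend on $\nu$, $p$ and $\varepsilon$.

Let $T$ be the least positive integer such that, for all $n\ge T$, we have $S_i(n)\ge pn$ for every best $E_i$ and $S_j(n)\le(\theta_j+\varepsilon)n$ for every inferior $E_j$. By Hoeffding's inequality $T$ has an exponential tail. Put

$$D=\sup_nk(S_o(n),F_o(n);p).$$

If $\theta^*=1$, then $D=0$. Otherwise let $z>0$. The event $k(S_o(n),F_o(n);p)>z$ is empty unless $n>z/\gamma$, and then it is the event $S_o(n)<ny$, where $y<p$ and $nI(y,p)=z$. The difference $I(y,\theta^*)-I(y,p)$ is linear and decreasing in $y$, so it is at least $I(p,\theta^*)$. The event therefore has probability at most $\exp(-z-nI(p,\theta^*))$. Summation over $n$ gives

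$$P(D>z)\le C\exp\{-(1+I(p,\theta^*)/\gamma)z\}.$$

Since the coefficient of $z$ exceeds 1, there are $\delta\in(0,\frac12)$ and $C_1$ such that

$$P\big(D>(1-2\delta)L_q\ \text{ or }\ T>C_1L_q\big)\le Ce^{-(1+\delta)L_q}\quad\text{for all }q.\tag{3.6}$$

Put $M_q=C_2L_q$, where $C_2\ge C_1$ is so large that $\kappa_jM_q>L_q+2$ and $(1-p)M_q\ge L_q+1$ for all $q$ and all inferior $E_j$. Choose a constant $q_*$ such that for $q\ge q_*$,

$$c_r\le L_q\ \text{ for all } r<2q,\qquad q>3+e_q+K\log(M_q+2).\tag{3.7}$$

Let $q_0$ be the least $q\ge q_*$ for which $D\le(1-2\delta)L_q$ and $T\le C_1L_q$. It is finite almost surely. Until we take expectations at the end, the argument concerns a fixed realization of the outcomes.

By Lemma 3(i), an inferior $E_j$ with $n_j\ge T$ satisfies, in stage $q$,

$$f_j\ge(1-p)n_j,\qquad\text{and}\qquad U_j<p\ \text{ if }\ \kappa_jn_j>L_q+2.\tag{3.8}$$

Call a state *settled* if $n_i\ge T$ for some best $E_i$. From the first settled state on, that experiment has index at least $p$ in every phase. Let $x_q$ denote the first state reached whose stage is at least $q$, if there is one. We show in two steps that a settled state is reached within a bounded number of stages after $q_0$.

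*Step 1. If $q\ge q_0$, and $x_{q+1}$ exists and is not settled, then $U_o<p$ at some trial of phase $2q$.*

Suppose not. Call a trial *heavy* if it is made on an inferior experiment that has already been used at least $M_q$ times. Since $M_q\ge T$, (3.8) shows that there is no heavy trial in phase $2q$. Let $y$ be the state in which the last heavy trial before $x_{q+1}$ is made, and let $E_j$ be the experiment used. The phase of $y$ is less than $2q$, and $f_j\ge L_q+1$ there. By Lemma 4(ii) and (3.7),

$$\Psi_j(y)\le L_q+3.$$

If there has been no heavy trial, this holds with $y$ the initial state and any $j$.

Every other trial between $y$ and $x_{q+1}$ is made on an experiment used fewer than $M_q$ times. For the best experiments this is because $x_{q+1}$ is not settled. Hence each coordinate of the state increases by at most $M_q+1$, and

$$\Psi_j(x_{q+1})\le L_q+3+K\log(M_q+2).$$

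But Lemma 4(i) gives $\Psi_j(x_{q+1})\ge L_q+q-e_q$, which contradicts (3.7).

Since $\sqrt2$ is irrational, there is an integer $W$ such that any $W$ consecutive terms of the sequence $\{q\sqrt2\}$ meet every subinterval of $[0,1]$ of length $\delta$.

*Step 2. If $q\ge q_0$, and $x_{q+W}$ exists and is not settled, then $E_o$ is used more than $g=\delta L_q/\gamma$ times between $x_q$ and $x_{q+W}$.*

Let $(s,f)$ be the data on $E_o$ in state $x_q$. By (3.2),

$$k(s,f+g;p)\le D+\delta L_q\le(1-\delta)L_q.$$

Let $A$ and $B$ be given by Lemma 3(ii) for $(s,f+g)$. Choose $q'$ with $q\le q'<q+W$ and

$$A/L_q\le\lambda_{2q'}\le A/L_q+\delta.$$

Then $a_{2q'}\ge A$ and $b_{2q'}\ge(1-\delta)L_q-A\ge B$. If $E_o$ were used at most $g$ times, we would have $s_o\ge s$ and $f_o\le f+g$, and hence $U_o\ge p$, at every trial of phase $2q'$. As $x_{q'+1}$ exists and is not settled, this contradicts Step 1.

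Now put $W'=W\lceil C_1\gamma/\delta\rceil$ and $Q=q_0+W'$. If $x_Q$ exists, it is settled, for otherwise repeated use of Step 2 would give $n_o>C_1L_{q_0}\ge T$ there. From $x_Q$ on, by (3.8), an inferior $E_j$ is chosen in stage $q$ only if $n_j<T$ or $n_j\le(L_q+2)/\kappa_j$. In stages before $Q$, by Lemma 4(ii), (3.7) and (3.8), it is chosen only if $n_j<T$ or $n_j\le e^{L_Q+3}/(1-p)$. Consequently

$$n_j(N)\le Y+\frac{L(N)+2}{\kappa_j},\qquad Y=1+T+\frac{e^{L_Q+3}}{1-p}.\tag{3.9}$$

By (3.6), $P(q_0=q+1)\le C\exp(-(1+\delta)L_q)$ for $q\ge q_*$. Since $L_{q+1+W'}/L_q\to1$, it follows that $EY<\infty$.

It remains to estimate $L(N)$. By (3.5) and (3.9), the state in which the $N$th trial is made satisfies

$$\Psi_o\le m\log N+K\log(1+Y+C\log N).$$

Lemma 4(iii) and Jensen's inequality give $EL(N)\le(1+\varepsilon)m\log N+O(\log\log N)$. Substituting this in (3.9), we obtain

$$\limsup_{N\to\infty}\frac{E\,n_j(N)}{\log N}\le\frac{(1+\varepsilon)m}{I(\theta_j+\varepsilon,p)}.$$

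Letting $\varepsilon\downarrow0$ and then $p\uparrow\theta^*$ completes the proof.

The factor $m$ appears because each best experiment may contribute $\log N$ to the clock $\Psi_i$. It is immaterial for $K=2$, where a tie means zero risk. For $K\ge3$ we have not proved efficiency when several experiments are tied for best.

**4. Maximum risk.** For $N\ge K$ the minimax risk is of order $(KN)^{1/2}$ (see [2] and [1]). We first show that, for fixed $K$, the strategy $\Delta^*$ comes within a factor $N^{o(1)}$ of it.

We need the following inequality, which is Theorem 10 of [10] with sampling stopped at the first crossing. For $z>0$ and $N\ge2$,

$$P\big(S_i(n)<n\theta_i\text{ and }nI(S_i(n)/n,\theta_i)>z\text{ for some }n\le N\big)\le e\lceil z\log N\rceil e^{-z}.\tag{4.1}$$

THEOREM 3. *There is a constant $C$, depending only on $K$, such that for all $\nu$ and all $N\ge3$,*

$$R_N(\nu,\Delta^*)\le N^{1/2}\exp\{C(\log\log N)^4\}.$$

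PROOF. Constants now depend only on $K$. The experiments with $\theta^*-\theta_j<N^{-1/2}$ together contribute at most $N^{1/2}$ to (1.1). Fix $E_j$ with $g=\theta^*-\theta_j\ge N^{-1/2}$, fix a best experiment $E_o$, and put

$$p=\theta^*-g/2,\qquad D=\max_{n\le N}k(S_o(n),F_o(n);p).$$

Since $p<\theta^*$, the right side of (4.1) bounds $P(D>z)$. Integration gives

$$E\min(N,e^{2D})=O(N^{1/2}\log^2N).\tag{4.2}$$

By (3.5), only stages $q\le\bar q=(\log\Lambda)^2$ occur in the first $N$ trials. Let $M$ be the least integer with $Mg^2/8>\max(\Lambda+2,\,2\log N)$, so that $gM=O(N^{1/2}\log N)$. With probability at least $1-1/N$,

$$S_j(n)\le(\theta_j+g/4)n\quad\text{for } M\le n\le N.\tag{4.3}$$

The complementary event contributes at most 1 to $gE\,n_j(N)$, so we assume (4.3). Whenever $n_j\ge M$ we then have $k(s_j,f_j;p)\ge n_jg^2/8>\Lambda+2$. By Lemma 3(i) and $g\le1-\theta_j$,

$$U_j<p,\qquad f_j\ge\tfrac34(1-\theta_j)n_j\ge\Lambda+1.\tag{4.4}$$

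Call a trial on $E_j$ *late* if it is made with $n_j\ge M$ in a stage with $L_q\ge2D$. The late trials come after all other trials on $E_j$. When those other trials are completed, Lemma 4(ii) shows that

$$1+f_j\le F_j(M)+\exp(2D+\bar q+4).$$

If $L_q\ge2D$, then $a_{2q-1}=b_{2q-1}>D$, and Lemma 3(ii) gives $U_o\ge p$ throughout phase $2q-1$. By (4.4), late trials therefore occur only in even phases. By Lemma 4(i) and (ii), a late trial in phase $2q$ is made in a state with

$$L_q-e_q\le\Psi_j\le L_q+q+3.$$

Since $\Psi_j-\log(1+f_j)$ never decreases, the late trials of phase $2q$ together increase $\log(1+f_j)$ by at most $q+e_q+4$. The sum of these bounds over $q\le\bar q$ is $O((\log\log N)^4)$. After $N$ trials we thus have

$$f_j\le G\,(F_j(M)+e^{2D}),\qquad G=\exp\{C(\log\log N)^4\}.$$

Combining this with (4.4) and with $gn_j(N)\le N$, we find

$$gn_j(N)\le gM+2G\left(\frac{gF_j(M)}{1-\theta_j}+\min(N,e^{2D})\right).$$

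As $EF_j(M)=(1-\theta_j)M$, the theorem follows from (4.2) on taking expectations and summing over $j$.

When $N$ is known, Corollary 2 supplies a much simpler admissible strategy whose maximum risk has exactly the minimax order. It credits every experiment with a number of fictitious successes and then plays the leader. Rules of this kind, preceded by one trial on each experiment, have been analyzed by Zhou, Li and Wang [19] with boundary-crossing estimates like the one below. Related optimistic rules are treated in [4].

THEOREM 4. *Let $h=(N/(2K))^{1/2}$, and let $\Delta_h$ maximize $(s_i+h)/(n_i+h)$. Then $\Delta_h$ is admissible at horizon $N$, and for all $\nu$,*

$$R_N(\nu,\Delta_h)\le(KN/2)^{1/2}+3K/2.$$

PROOF. Admissibility follows from Corollary 2 with $H_i(s)=\log(s+h)$ and $G_i(f)=\log f$. Write $\theta$ for $\theta^*$, let $E_o$ be best, and put

$$Z=\Big(\theta-\inf_{n\ge0}\frac{S_o(n)+h}{n+h}\Big)^+.$$

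Every experiment has index at least $\theta-Z$ when it is chosen. Applying this to the last trial on $E_j$, we see that its final sum of outcomes is at least

$$(\theta-Z)n_j(N)-1-h(1-\theta+Z).$$

This also holds if $E_j$ is never used. Summing over $j$ and taking expectations gives

$$R_N(\nu,\Delta_h)\le(N+Kh)EZ+K+Kh(1-\theta).\tag{4.5}$$

We claim that $EZ\le\theta/(2h)$. If $\theta$ is 0 or 1, then $Z=0$. Otherwise let $0<z<\theta$, and put $p=\theta-z$ and $\eta=2z/(\theta(1-p))$. Then $0<\eta<2$ and $z(2-\theta\eta)=\eta\theta(1-\theta)$. Let $X$ be an outcome of $E_o$. By convexity and the inequality $1-e^{-\tau}\le2\tau/(2+\tau)$,

$$\begin{aligned}\log Ee^{\eta(\theta-X)}&\le\eta\theta+\log(1-\theta+\theta e^{-\eta})=\theta(1-\theta)\int_0^\eta\frac{1-e^{-\tau}}{1-\theta(1-e^{-\tau})}\,d\tau\\&\le\theta(1-\theta)\int_0^\eta\frac{2\tau}{2-\theta\eta}\,d\tau=\eta z.\end{aligned}$$

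Hence $\exp\{\eta(pn-S_o(n))\}$ is a supermartingale. If $Z>z$, then $pn-S_o(n)>h(1-p)$ for some $n$. The maximal inequality gives $P(Z>z)\le e^{-2hz/\theta}$, and the claim follows by integration.

By (4.5) the risk is at most $\theta N/(2h)+(1-\theta)Kh+3K/2$. Since $N/(2h)=Kh=(KN/2)^{1/2}$, the proof is complete.

For two experiments this bound is $N^{1/2}+3$. For comparison, the Bernoulli minimax risk lies asymptotically between $0.265N^{1/2}$ and $0.376N^{1/2}$ according to [8], and the lower bound was improved in [3]. We do not know whether a single strategy can have properties (A) and (B) together with maximum risk $O(N^{1/2})$.
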